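\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Bun}{\mathfrak{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{Poisson-Bounded Loads via Tiered Resource-Centric Pricing for Congestion Games with Local Finite-Time Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prices that each resource computes from its own load can keep learning agents within capacity on average. An average, however, says little about overload in single rounds. We give a resource-centric rule with load-dependent prices that controls the distribution of the load. Suppose that tasks have unit size and that each agent's regret, up to the horizon $n$, is at most $\rho$ times the scale of its costs, for a known $\rho\in[\sqrt n,n]$. Suppose also that the capacities within $\lceil n/\rho\rceil$ hops of a resource can be met fractionally. Then, in every time window, the loads of this resource are dominated in increasing convex order by the Poisson law whose mean is its capacity, up to a cumulative error $\mathcal O(M\rho\log(nW))$. Here $M$ is a known bound on its load and $W$ is the sum of these bounds over the neighborhood. Nothing is assumed about the rest of the network. In the worst case, no anonymous pricing improves on the Poisson law, and no resource-centric rule improves on the term $\rho\log W$. We also bound the violation under infeasible capacities and the welfare loss under feasible ones.
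\end{abstract}

\section{Introduction}
A link, an access point or a power line fails its users in the rounds in which it is overloaded. In a large system of such resources, the users are selfish and adaptive, and nobody knows all of their options. It is therefore attractive to let each resource set its own price from its own load.

Tampubolon, Ceribasic and Boche \cite{TCB} analyzed such \emph{resource-centric} pricing in congestion games. For agents using the Hedge algorithm, and under Slater's condition, they showed that the expected cumulative capacity violation after $n$ rounds is $\mathcal O(\sqrt n)$. They observed numerically that welfare suffers little unless the capacities are overly strict.

The operator of a single resource needs more. First, the cumulative violation lets idle rounds cancel overloaded ones. If all agents crowd onto one resource after another, every average can be in order while every task is served in a jam. Second, the constant in \cite{TCB} grows polynomially with the whole network and linearly with a Lagrange multiplier. Third, the guarantee is void as soon as the capacities are infeasible anywhere. We ask what a resource can guarantee for itself by watching its own load, and on how much of the network this guarantee depends.

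\paragraph*{Our Contributions}
We let each resource keep one price for each level, or \emph{tier}, of its load. The resource knows its capacity $L_r$, a bound $M_r$ on its load, the horizon $n$, and a bound $\rho\in[\sqrt n,n]$ on the agents' regret relative to the scale of their costs. The agents' losses are bounded. Their losses and learning rules are otherwise arbitrary.

Theorem~\ref{thm:main} shows that, for unit tasks and fractionally feasible capacities, the loads of each resource obey the convex-order bounds of a Poisson variable with mean $L_r$. These are the bounds that a planner obtains by rounding a feasible fractional allocation independently. The cumulative error is $\mathcal O(M_r\rho\log(nW))$ in every time window. Only resources within $\lceil n/\rho\rceil$ hops enter the hypotheses and the volume $W$. If the capacities there are infeasible, the relative violation grows by at most twice the least possible maximal relative overload.

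For divisible tasks and feasible capacities, we obtain a bound on the violation without cancellation (Corollary~\ref{cor:tails}). Under global feasibility, we bound the agents' losses and payments (Theorem~\ref{thm:welfare}).

Theorem~\ref{thm:limits} gives the converse statements. The Poisson law is optimal even for a central regulator whose prices are anonymous. The term $\rho\log W$ is necessary for every resource-centric rule. The guarantee is impossible if prices ignore the current load, and also if they depend only on a resource's parameters and the round.

\paragraph*{Relation to prior work}
Adaptive tolls with finite-time guarantees appear in \cite{TCB,Li,Jalota}. These tolls do not depend on the current load, and the violation bounds concern time averages. Our result does not contain that of \cite{TCB}. It has an extra factor $\log n$ on a fixed network, and it requires Hedge agents to normalize their step size by the scale of their costs.

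For indivisible tasks, the closest work is that of Paccagnan and Gairing \cite{PG} and its weighted extension \cite{FGP}. Their static, centrally computed taxes bound the cost of no-regret play by a Poisson relaxation of the optimum. The recursion defining these taxes is the identity in our Lemma~\ref{lem:stein}. Optimal static local taxes are found in \cite{PCFM}. All three works bound a \emph{sum over the resources} of cost functions fixed in advance. We bound each resource separately, for all nondecreasing convex Lipschitz costs at once. Theorem~\ref{thm:limits}(d) shows that static local taxes cannot do so.

Exponential prices are a classical way to obtain logarithmic dependence on the network size when the routing rule is prescribed \cite{AAP,AK}, and independent rounding goes back to \cite{RT}. We use Stein's method in the form of \cite{Barbour}. That a size-bias inequality implies convex domination by a Poisson law is known \cite{Daly}. Our update combines the multiplicative step of \cite{CMS} with a drawdown control in the spirit of \cite{GZ}. The locality proof adapts the energy method for finite speed of propagation \cite{Evans} to regret inequalities. The lower bounds use the symmetry argument of \cite{FGP}, the high-girth argument of \cite{Linial}, and a tree in the style of \cite{AART}.

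\paragraph*{Basic Notions and Notations}
We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. A \emph{window} is a set of consecutive rounds in $[n]$. The variable $Z_L$ is Poisson with mean $L$. The class $\F$ consists of all nondecreasing, convex, $1$-Lipschitz functions on $[0,\infty)$.

\section{Setting}
\paragraph*{Congestion Game}
There are $N$ agents and a finite set $\R$ of resources. Agent $i$ has a task of size $m_i>0$ and a collection $\Bun_i\subseteq2^{\R}$ of bundles, whose union is $\R_i$. Let $\Delta_i$ be the probability simplex on $\Bun_i$ and $\Delta=\prod_i\Delta_i$. An allocation $\mu\in\Delta$ causes the loads
\[
\phi_r^{(i)}(\mu)=m_i\sum_{P\ni r}\mu^{(i)}_P,\qquad \phi_r(\mu)=\sum_i\phi_r^{(i)}(\mu).
\]
In round $k\in[n]$ the agents choose $\mu(k)$, and we abbreviate the loads by $\phi^{(i)}_r(k)$ and $\phi_r(k)$. We treat two kinds of tasks.
\begin{itemize}
\item \emph{Indivisible tasks:} $\mu^{(i)}(k)$ is a vertex of $\Delta_i$, and loads are scaled so that $m_i\le1$. If all $m_i=1$, we speak of \emph{unit tasks}.
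\item \emph{Divisible tasks}, as in \cite{TCB}: $\mu^{(i)}(k)\in\Delta_i$ and $m_i$ are arbitrary.
\end{itemize}
Resource $r$ has a capacity $L_r>0$ and knows an integer
\[
M_r\ge\max\Big\{L_r,\ \sum_{i:\,r\in\R_i}m_i\Big\}.
\]
Two resources are adjacent if they lie in a common $\R_i$. Distances, or hops, refer to this graph.

\paragraph*{Tariffs and Costs}
Before round $k$, resource $r$ posts a nondecreasing \emph{tariff} $\pi_r^k:[0,\infty)\to[0,\infty)$. Each user pays $\pi_r^k(\phi_r(k))$ per unit of task, so the pricing is anonymous. A tariff is \emph{flat} if it is constant on $(0,\infty)$. A pricing rule is \emph{resource-centric} if $\pi_r^k$ depends only on the label $r$, the parameters $L_r,M_r,n,\rho$, and the loads $\phi_r(1),\dots,\phi_r(k-1)$.

The cost per unit of bundle $P$ to agent $i$ is
\[
c^{(i)}_P(k)=\ell^{(i)}_P(k)+\sum_{r\in P}\pi_r^k\big(x_r^{(i)}(k)\big).
\]
For an indivisible task, $x_r^{(i)}(k)=\phi_r(k)-\phi_r^{(i)}(k)+m_i$ is the load that $r$ has if $i$ uses it. For a divisible task, $x_r^{(i)}(k)=\phi_r(k)$. The losses $\ell^{(i)}_P(k)\in[0,1]$ are arbitrary. They may include normalized congestion delays, private preferences and bounded noise.

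\paragraph*{Performance Measures}
We judge resource $r$ by the sums $\sum_{k\in I}f(\phi_r(k))$ over windows $I$ and functions $f\in\F$. The choice $f(x)=x-L_r$ gives the cumulative violation of \cite{TCB} at a single resource. Its maximum over windows is the largest backlog of a queue served at rate $L_r$. The choice $f(x)=[x-t]_+$ measures the load above a threshold $t$, with no cancellation between rounds.

\section{Tiered Resource-Centric Pricing}
\paragraph*{Population Dynamic via Bounded Regret}
All costs of agent $i$ up to round $K$ lie in $[0,S_i(K)]$, where
\[
S_i(K)=1+\max_{k\le K}\sum_{r\in\R_i}\pi_r^k(M_r).
\]
\begin{definition}\label{def:regret}
Agent $i$ has \emph{regret level} $\rho_0$ if, for all $K\in[n]$ and $\nu\in\Delta_i$,
\[
\sum_{k\le K}\inn{\mu^{(i)}(k)-\nu}{c^{(i)}(k)}\le\rho_0S_i(K).
\]
\end{definition}
This is a property of the realized play. The agents may use different algorithms and may correlate their choices.

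\begin{example}\label{ex:agents}
An agent that best responds in all but at most $\rho_0$ rounds has regret level $\rho_0$.

Next, consider Hedge, which plays $\mu_P^{(i)}(k)\propto\exp(-\gamma_k\sum_{\tau<k}c^{(i)}_P(\tau))$, with $\gamma_k=\sqrt{\ln|\Bun_i|/n}\,/S_i(k)$. The standard regret bound for nonincreasing step sizes is $\ln|\Bun_i|/\gamma_K+\frac18\sum_{k\le K}\gamma_kS_i(k)^2$ (see \cite{dR}). It gives the regret level $2\sqrt{n\ln|\Bun_i|}$.

An agent with an indivisible task can sample its bundle from this distribution, conditionally independently of its current cost vector. This adds $\sum_{k\le K}S_i(k)\xi_k$ to its regret, where the $\xi_k\in[-1,1]$ are martingale differences. By summation by parts, the sum is at most $2S_i(K)\max_{t\le n}|\sum_{k\le t}\xi_k|$. By Azuma's maximal inequality, the level grows by at most $2\sqrt{2n\ln(2/p)}$ with probability at least $1-p$.
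\end{example}

\paragraph*{Pricing Algorithm}
The price of tier $j\ge1$ is charged whenever the load exceeds $j-1$. It is driven by the signal
\begin{equation}\label{eq:g}
g_{r,j}(x)=x\,\ind{x>j-1}-L_r\ind{x+1>j-1}.
\end{equation}
The first signal, $g_{r,1}(x)=x-L_r$, is the one used in \cite{TCB}. Every signal has mean zero under the law of $Z_{L_r}$, so each tier tests the observed loads against this law.

\begin{algorithm}[ht]
\caption{Tiered Pricing at Resource $r$}\label{alg}
\begin{algorithmic}
\REQUIRE $L_r$, $M_r$, $n$, and $\rho\in[\sqrt n,n]$
\STATE $\beta_r\gets1/(4\rho M_r)$, \quad $a_r\gets1/(nM_r)$
\STATE $\Lambda_{r,j}(1)\gets a_r$ and $H_{r,j}(1)\gets a_r$ for all $j\in[M_r]$
\FOR{$k=1,\dots,n$}
\STATE Post $\pi_r^k(x)=\sum_{j\in[M_r]}\Lambda_{r,j}(k)\ind{x>j-1}$
\STATE Observe $\phi_r(k)$
\FOR{$j\in[M_r]$}
\STATE $\tilde\Lambda\gets\max\{a_r,\ \Lambda_{r,j}(k)(1+\beta_rg_{r,j}(\phi_r(k)))\}$
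\IF{$\tilde\Lambda\le H_{r,j}(k)$}
\STATE $\Lambda_{r,j}(k+1)\gets\tilde\Lambda$, \quad $H_{r,j}(k+1)\gets H_{r,j}(k)$
\ELSE
\STATE $\Lambda_{r,j}(k+1),\,H_{r,j}(k+1)\gets(\tilde\Lambda+H_{r,j}(k))/2$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $H_{r,j}$ is the record price of the tier, and any step beyond the record is halved. The reason is that a price peak enlarges the regret allowed to the agents for the rest of the game. In the analysis, the withheld half of the step pays for this regret even after the price has fallen.

\section{Performance Analysis}
The following theorem is the main result.

\begin{theorem}\label{thm:main}
Let $\sqrt n\le\rho\le n$ and $0\le\rho_0\le\rho$. Fix a resource $r$, let $B$ be the set of resources within distance $h=\lceil n/\rho\rceil$ of $r$, and put
\[
W=\sum_{q\in B}M_q,\qquad s=\min_{\mu\in\Delta}\max_{q\in B}\frac{[\phi_q(\mu)-L_q]_+}{M_q},
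\]
\[
\varepsilon_r=M_r\Big[\Big(1+\frac{\rho_0}{\rho}\Big)sn+16\rho\ln(4nW)\Big].
\]
Suppose that the resources in $B$ run Algorithm~\ref{alg} and that the agents who can use them have regret level $\rho_0$. Then, for every window $I$,
\begin{equation}\label{eq:mean}
\sum_{k\in I}(\phi_r(k)-L_r)\le\varepsilon_r.
\end{equation}
For unit tasks, every window $I$ and every $f\in\F$ satisfy
\begin{equation}\label{eq:poisson}
\sum_{k\in I}f(\phi_r(k))\le|I|\,\Ex f(Z_{L_r})+\varepsilon_r.
\end{equation}
For general indivisible or divisible tasks, \eqref{eq:poisson} holds with $Z_{L_r}+1$ in place of $Z_{L_r}$.
\end{theorem}

All proofs are in the Appendix. Note that $s=0$ exactly when the capacities in $B$ can be met fractionally. No Slater margin is needed.

\begin{remark}[Locality]
Outside $B$, capacities may be infeasible and prices and agents may behave arbitrarily. Such a disturbance can influence $r$ at once, since agents may coordinate. Yet it cannot break the guarantee at $r$ from more than $\lceil n/\rho\rceil\le\lceil\sqrt n\rceil$ hops away. For example, suppose that the $M_q$ are bounded, balls grow polynomially, $s=0$ and $\rho=\mathcal O(\sqrt n)$. Then $\varepsilon_r=\mathcal O(\sqrt n\log n)$, whatever the size of the network.
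\end{remark}

\begin{remark}[Overly strict capacities]
Under any play, some $q\in B$ has cumulative violation at least $sM_qn$ if $s>0$, because the time average of the allocations lies in $\Delta$. By \eqref{eq:mean}, the rule attains this minimax relative overload up to the factor $1+\rho_0/\rho$ and the logarithmic term. It does not need to know $s$.
\end{remark}

\begin{remark}[Flat prices]
If every resource keeps only the tier $j=1$, the tariffs are flat and the proof of \eqref{eq:mean} is unchanged. The higher tiers are needed for \eqref{eq:poisson}.
\end{remark}

\begin{corollary}\label{cor:tails}
Assume the hypotheses of Theorem~\ref{thm:main} with $s=0$.

(a) For unit tasks and any integer $t\ge0$, the number of rounds in a window $I$ with $\phi_r(k)>t$ is at most
\[
|I|\,L_r\Prob(Z_{L_r}\ge t)+16M_r\rho\ln(4nW).
\]

(b) For divisible tasks, run Algorithm~\ref{alg} with all loads, capacities and bounds $M_q$ multiplied by $n$. Then, in the original units,
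\[
\sum_{k=1}^n[\phi_r(k)-L_r]_+\le1+\tfrac12\sqrt{nL_r}+16M_r\rho\ln(4n^2W).
\]
\end{corollary}

The next result shows that, under feasible capacities, the prices do not override the agents' own losses.

\begin{theorem}\label{thm:welfare}
Suppose that all resources run Algorithm~\ref{alg} and all agents have regret level $\rho_0\le\rho$. Let $\zeta\in[0,\frac12]$ and $\mu_*\in\Delta$ satisfy $\phi_r(\mu_*)\le(1-\zeta)L_r$ for all $r$. Then
\begin{multline*}
\sum_{k,i}m_i\inn{\mu^{(i)}(k)-\mu_*^{(i)}}{\ell^{(i)}(k)}\\
+\zeta\sum_{k,r}\phi_r(k)\pi_r^k(\phi_r(k))
\le\rho_0\sum_im_i+9\sum_rM_r.
\end{multline*}
\end{theorem}

\begin{remark}
Take divisible tasks and $\ell_P^{(i)}(k)=\sum_{r\in P}\ell_r(\phi_r(k))$ with continuous nondecreasing delays $\ell_r$. The potential $V(\mu)=\sum_r\int_0^{\phi_r(\mu)}\ell_r$ is convex, so the first sum is at least $\sum_k(V(\mu(k))-V(\mu_*))$. On a fixed network, the average potential therefore exceeds its capacity-constrained minimum by $\mathcal O(\rho/n)$ at most. For any kind of task and $\zeta>0$, the average payment per unit of task is at most $(1+\mathcal O(\rho/n))/\zeta$, because the losses lie in $[0,1]$.
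\end{remark}

\section{Limits of Pricing}
\begin{theorem}\label{thm:limits}
The following statements hold with games that have unit tasks, zero losses and fractionally feasible capacities.

(a) \emph{The Poisson law.} For all $L>0$, $f\in\F$ and $\kappa>0$ there is a game with capacities $L$ and the following property. However the tariffs are chosen from the game and the past play, the agents can play a mixed Nash equilibrium in every round so that some resource $r$ has
\[
\Ex\sum_{k=1}^nf(\phi_r(k))\ge n\,(\Ex f(Z_L)-\kappa).
\]

(b) \emph{The logarithm.} Fix a resource-centric rule, $\rho\ge1$, and an integer $1\le D\le n/\rho$. There is a game with $3\cdot2^D-2$ resources, $L_q=1$ and $M_q=3$, and a play in which each agent best responds in all but at most $\rho$ rounds, such that some resource $r$ has
\[
\sum_{k\le D\lfloor\rho\rfloor}(\phi_r(k)-1)\ge\tfrac12D\lfloor\rho\rfloor.
\]

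(c) \emph{Load dependence.} For every $N$ there is a game with $N$ agents, $N$ resources and $L_q=1$ in which, under any flat tariffs, best responses put the load $N$ on some resource in every round.

(d) \emph{Memory.} For every $D\ge1$ there is a game with $L_q=1$ and $M_q=D$ in which, if tariffs depend only on $L_q,M_q,n,\rho$ and the round, best responses put the load $D$ on a fixed resource in every round.
\end{theorem}

By the martingale argument of Example~\ref{ex:agents}, the agents in (a) have regret level $\mathcal O(\sqrt{n\log n})$ with probability at least $1-1/n$. Hence the leading term of \eqref{eq:poisson} cannot be lowered. In (b), Theorem~\ref{thm:main} gives $\mathcal O(\rho(D+\log n))$, which is tight up to a constant when $\log_2n\le D\le n/\rho$. In (c), some resource has $\sum_k[\phi_r(k)-N/2]_+\ge n/2$, whereas $\Ex[Z_1-N/2]_+\to0$ as $N\to\infty$.

\begin{remark}
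The other parameters of Theorem~\ref{thm:main} are also needed. If $M_r$ unit agents with private alternatives stay on $r$ for $\lfloor\rho\rfloor$ rounds, they cause the violation $(M_r-L_r)\lfloor\rho\rfloor$.

For the radius, take a cycle of $2h+2$ resources of capacity $1$. Put one agent on each edge, choosing between its endpoints, and tie one more agent to a single resource. The surplus unit can be moved to any prescribed resource, so every ball of radius $h$ is feasible. Yet some resource has violation at least $n/(2h+2)$. An error $\mathcal O(\rho\log n)$ thus requires feasibility up to radius $\Omega(n/(\rho\log n))$.
\end{remark}

\section{Summary, Discussion, and Future Work}
For unit tasks, locally feasible capacities and agents with a known regret level, tiered resource-centric prices give each resource the Poisson load bounds of independent rounding. The error is logarithmic in the volume of a neighborhood. Both the Poisson law and the logarithm of the volume are unavoidable in the worst case.

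The rule requires $M_r$ and $\rho$ in advance, and its guarantee is informative only for windows long enough to absorb $\varepsilon_r$. Posted prices can be large. The proof bounds them by $13nW/(\rho M_r)$ when $s=0$. For $s>0$ the bound grows exponentially in $sn/\rho$, and we prove no welfare guarantee in that case. It remains open whether the rule can adapt to an unknown regret level with the same error, and what welfare is attainable under infeasible capacities.

\appendix
\subsection{Additional Notations}
For a resource $q$ running Algorithm~\ref{alg}, put $\bar\Lambda_q=\sum_j\Lambda_{q,j}$ and $\bar H_q=\sum_jH_{q,j}$. The largest value of $\pi_q^k$ is $\pi_q^k(M_q)=\bar\Lambda_q(k)$. The \emph{energy} of $q$ is
\[
E_q(k)=4\rho M_q\big(\bar\Lambda_q(k)+\bar H_q(k)\big).
\]
Given a comparison allocation $\mu_*\in\Delta$, define
\[
u_{iq}(k)=\phi_q^{(i)}(k)\pi_q^k(\phi_q(k))-\phi_q^{(i)}(\mu_*)\pi_q^k(\phi_q(k)+1).
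\]
This vanishes for $q\notin\R_i$. Let $u_i(k)=\sum_{q\in\R_i}u_{iq}(k)$.

\subsection{Auxiliary Statements}
\begin{lemma}\label{lem:energy}
Consider a resource running Algorithm~\ref{alg}, and omit its index. For any play, $a\le\Lambda_j(k)\le H_j(k)$, the records $H_j$ are nondecreasing, and
\begin{gather}
M\bar\Lambda(k)\le\frac{E(k)}{8\rho},\qquad M\bar H(k)\le\frac{E(k)}{4\rho},\label{eq:E1}\\
E(k)\le\frac{8\rho M}{n}\,e^{(k-1)/(8\rho)}.\label{eq:E2}
\end{gather}
With $x=\phi(k)$,
\begin{equation}\label{eq:E3}
E(k+1)-E(k)\le x\pi^k(x)-L\pi^k(x+1)+\frac Mn.
\end{equation}
For every window $I$ and $j\in[M]$,
\begin{equation}\label{eq:E4}
\sum_{k\in I}g_j(\phi(k))\le8\rho M\ln\frac{H_j(n+1)}{a}+\frac{\rho M}4.
\end{equation}
\end{lemma}
\begin{proof}
The order relations follow by induction and imply \eqref{eq:E1}. Since $|g_j(\phi(k))|\le M$, we have $|\beta g_j|\le1/(4\rho)\le1/4$.

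Let $\Lambda,H$ be the values of a tier before an update and $\Lambda',H'$ the values after it. In both branches,
\begin{equation}\label{eq:sumprod}
\Lambda'+H'=\tilde\Lambda+H,\qquad\Lambda'H'\ge\tilde\Lambda H.
\end{equation}
In the second branch, the inequality is that between the arithmetic and geometric means.

From $\Lambda\ge a$ we get $\tilde\Lambda-\Lambda\le\beta M\Lambda$. Summing over tiers gives $E(k+1)-E(k)\le M\bar\Lambda(k)\le E(k)/(8\rho)$. As $E(1)\le8\rho M/n$, this proves \eqref{eq:E2}.

Next, $\Lambda(1+\beta g_j)\ge a(1-\beta M)$, so $\tilde\Lambda-\Lambda\le\beta\Lambda g_j+a\beta M$. Sum over tiers and divide by $\beta$. Then \eqref{eq:E3} follows from $aM^2=M/n$ and
\[
\sum_j\Lambda_j(k)g_j(x)=x\pi^k(x)-L\pi^k(x+1).
\]

Finally, \eqref{eq:sumprod} gives $\Lambda'H'\ge\Lambda H(1+\beta g_j)$. The product $\Lambda H$ always lies in $[a^2,H_j(n+1)^2]$. Hence
\[
\sum_{k\in I}\ln\big(1+\beta g_j(\phi(k))\big)\le2\ln\frac{H_j(n+1)}a.
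\]
Use $\ln(1+y)\ge y-y^2$ for $|y|\le1/4$ and divide by $\beta$. The quadratic terms contribute at most $n\beta M^2=nM/(4\rho)\le\rho M/4$.
\end{proof}

\begin{lemma}\label{lem:agent}
Suppose that agent $i$ has regret level $\rho_0$ and that the resources in $\R_i$ run Algorithm~\ref{alg}. For all $K\in[n]$,
\begin{multline*}
\sum_{k\le K}\Big(m_i\inn{\mu^{(i)}(k)-\mu_*^{(i)}}{\ell^{(i)}(k)}+u_i(k)\Big)\\
\le\rho_0m_i\Big(1+\sum_{q\in\R_i}\bar H_q(K+1)\Big).
\end{multline*}
\end{lemma}
\begin{proof}
For both kinds of tasks, $x_q^{(i)}(k)\le\phi_q(k)+1$, and $x_q^{(i)}(k)=\phi_q(k)$ if $i$ uses $q$. As tariffs are nondecreasing, the $k$-th summand is at most $m_i\inn{\mu^{(i)}(k)-\mu_*^{(i)}}{c^{(i)}(k)}$. Apply Definition~\ref{def:regret} and $\bar\Lambda_q(k)\le\bar H_q(K+1)$ for $k\le K$.
\end{proof}

The next lemma is the Stein equation of the Poisson law \cite{Barbour,PG}. We include its short proof.

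\begin{lemma}\label{lem:stein}
Let $g_j$ be given by \eqref{eq:g} with capacity $L$. For every $f\in\F$ there are $p_j\ge0$ with $\sum_{j\ge1}p_j\le1$ such that, for all integers $x\ge0$,
\[
f(x)-\Ex f(Z_L)=\sum_{j\ge1}p_jg_j(x).
\]
\end{lemma}
\begin{proof}
Let $Y_{x,t}$ be the sum of a $\mathrm{Bin}(x,t)$ variable and an independent Poisson variable with mean $(1-t)L$. Put $\nabla f(y)=f(y+1)-f(y)$, $\psi(0)=0$, and
\[
\psi(x+1)=\int_0^1\Ex\nabla f(Y_{x,t})\,\mathrm dt.
\]
The function $\nabla f$ is nondecreasing with values in $[0,1]$, and $Y_{x,t}$ increases stochastically in $x$. So $\psi$ is nondecreasing with values in $[0,1]$. Differentiating the binomial and Poisson probabilities gives
\[
\frac{\mathrm d}{\mathrm dt}\Ex f(Y_{x,t})=x\,\Ex\nabla f(Y_{x-1,t})-L\,\Ex\nabla f(Y_{x,t}),
\]
where the first term is absent for $x=0$. Integration yields $f(x)-\Ex f(Z_L)=x\psi(x)-L\psi(x+1)$. Take $p_j=\psi(j)-\psi(j-1)$.
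\end{proof}

\subsection{A Moving Cutoff}
We will sum the energies with weights whose front moves toward $r$ at a speed of order $1/\rho$. The decrease of the weights in time absorbs the energy that crosses the front. For $\sigma\ge0$, $b=1-1/(4\rho)$, integers $z$ and $k\in[n]$, define
\[
w(z,k)=\frac{e^{-\sigma k}}{1+2^zb^{n-k}},\qquad w(z,n+1)=0.
\]
Denote the decrements in time and in space by
\begin{align*}
\delta(z,k)&=w(z,k)-w(z,k+1),\\
\theta(z,k)&=w(z-1,k)-w(z,k).
\end{align*}
Both are nonnegative.

\begin{lemma}\label{lem:weights}
For all $z$ and $k\in[n]$, and with $h=\lceil n/\rho\rceil$,
\begin{align}
\delta(z-1,k)&\le2\delta(z,k),\label{eq:W1}\\
\delta(z,k-1)&\ge\sigma w(z,k)+\frac{\theta(z,k)}{4\rho}\quad\text{if }k\ge2,\label{eq:W2}\\
w(h,k)&\le e^{-k/(8\rho)}.\label{eq:W3}
\end{align}
\end{lemma}
\begin{proof}
Let $2\le k\le n$ and $y=2^zb^{n-k}$. Then
\begin{align*}
e^{\sigma k}\delta(z,k-1)&=\frac{e^\sigma-1}{1+by}+\frac{(1-b)y}{(1+by)(1+y)},\\
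e^{\sigma k}\theta(z,k)&=\frac{y}{(2+y)(1+y)}.
\end{align*}
Replacing $z$ by $z-1$ halves $y$, which at most doubles each term of the first line. It also at most doubles $\delta(z,n)=w(z,n)$. This proves \eqref{eq:W1}. Comparing the two lines, with $e^\sigma-1\ge\sigma$ and $1-b=1/(4\rho)$, proves \eqref{eq:W2}.

Since $\rho\ge1$, we have $1/b\le e^{1/(3\rho)}$. For every $k\in[n]$, therefore,
\[
w(h,k)e^{k/(8\rho)}\le2^{-h}e^{n/(3\rho)}\le1.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu_*$ attain the minimum defining $s$, and note that $s\le1$. Put $\eta=\rho_0/\rho$ and $\sigma=(1+\eta)s/(8\rho)$.

Let $d(q)$ be the distance from $r$ to $q$, and let $d(i)=\min_{q\in\R_i}d(q)$ for an agent $i$. Define $\A=\{i:d(i)\le h-1\}$. If $i\in\A$ and $q\in\R_i$, then $d(q)\in\{d(i),d(i)+1\}$, so $q\in B$. An agent outside $\A$ can use a resource $q\in B$ only if $d(q)=h$. We write $w_q(k)=w(d(q),k)$ and $w_i(k)=w(d(i),k)$, and likewise for $\delta$ and $\theta$.

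\emph{Step 1: one resource in one round.}
Let $q\in B$. Since $|u_{iq}(k)|\le m_i\bar\Lambda_q(k)$, \eqref{eq:E1} gives
\begin{equation}\label{eq:abs}
\sum_i|u_{iq}(k)|\le\frac{E_q(k)}{8\rho}.
\end{equation}
From \eqref{eq:E3}, \eqref{eq:E1} and $\phi_q(\mu_*)\le L_q+sM_q$ we get
\[
E_q(k+1)-E_q(k)\le\sum_iu_{iq}(k)+\frac{sE_q(k)}{8\rho}+\frac{M_q}n.
\]
Multiply by $w_q(k)$. For the agents $i\in\A$ who can use $q$, replace the weight $w_q(k)$ by $w_i(k)$. These weights differ by at most $\theta_q(k)$, so the total error is at most $\theta_q(k)E_q(k)/(8\rho)$ by \eqref{eq:abs}. Agents outside $\A$ contribute only if $d(q)=h$, and then at most $M_q/n$ in total by \eqref{eq:abs}, \eqref{eq:E2} and \eqref{eq:W3}. Thus
\begin{multline}\label{eq:step}
w_q(k)\big(E_q(k+1)-E_q(k)\big)\le\sum_{i\in\A}w_i(k)u_{iq}(k)\\
+\big(\theta_q(k)+sw_q(k)\big)\frac{E_q(k)}{8\rho}+\frac{2M_q}n.
\end{multline}

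\emph{Step 2: summation.}
Put $X_k=\sum_{q\in B}\delta_q(k)E_q(k+1)\ge0$, and sum \eqref{eq:step} over $q\in B$ and $k\in[n]$. By summation by parts, the left side becomes
\[
\sum_{k=1}^nX_k-\sum_{q\in B}w_q(1)E_q(1)\ge\sum_{k=1}^nX_k-8W.
\]

Consider the first term on the right. The losses lie in $[0,1]$ and $\rho_0\le n$, so Lemma~\ref{lem:agent} gives, for $i\in\A$,
\[
\sum_{\tau\le k}u_i(\tau)\le m_i\Big(2n+\rho_0\sum_{q\in\R_i}\bar H_q(k+1)\Big).
\]
We have $\sum_k\delta_i(k)\le1$ and $\sum_{i\in\A}m_i\le W$. By \eqref{eq:W1}, $\delta_i(k)\le2\delta_q(k)$ for $q\in\R_i$. Hence
\begin{align*}
\sum_{i\in\A}\sum_kw_i(k)u_i(k)&=\sum_{i\in\A}\sum_k\delta_i(k)\sum_{\tau\le k}u_i(\tau)\\
&\hspace{-2.2cm}\le2nW+2\rho_0\sum_k\sum_{q\in B}\delta_q(k)M_q\bar H_q(k+1)\\
&\hspace{-2.2cm}\le2nW+\frac\eta2\sum_{k=1}^nX_k,
\end{align*}
where the last step uses \eqref{eq:E1}.

In the second term, round $k=1$ contributes at most $W$, by \eqref{eq:E2} and $\theta_q(1)+sw_q(1)\le1$. For $k\ge2$, note that $1-\eta/2\ge1/2$ and $(1-\eta/2)(1+\eta)\ge1$. So \eqref{eq:W2} yields
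\[
\frac{\theta_q(k)+sw_q(k)}{8\rho}\le\Big(1-\frac\eta2\Big)\delta_q(k-1).
\]
These rounds thus contribute at most $(1-\eta/2)\sum_{k=1}^{n-1}X_k$. The third term contributes $2W$.

The quantities $X_1,\dots,X_{n-1}$ cancel between the two sides. What remains is
\[
\Big(1-\frac\eta2\Big)X_n\le(2n+11)W\le13nW.
\]
Since $\delta_r(n)=e^{-\sigma n}/2$, we obtain $E_r(n+1)\le52nWe^{\sigma n}$. By \eqref{eq:E1},
\[
\bar H_r(n+1)\le\frac{13nW}{\rho M_r}\,e^{\sigma n}.
\]

\emph{Step 3: from prices to loads.}
The last bound gives $H_{r,j}(n+1)/a_r\le13n^2We^{\sigma n}$. By \eqref{eq:E4}, for every window $I$ and $j\in[M_r]$,
\begin{multline}\label{eq:tiers}
\sum_{k\in I}g_{r,j}(\phi_r(k))\le(1+\eta)sM_rn\\
+8\rho M_r\ln(13n^2W)+\frac{\rho M_r}4\le\varepsilon_r.
\end{multline}
Here we used $13e^{1/32}\le16$ and $W\ge1$. For $j>M_r$ we have $g_{r,j}(\phi_r(k))\le0$, so \eqref{eq:tiers} holds for all $j\ge1$. The case $j=1$ is \eqref{eq:mean}.

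For unit tasks the loads are integers. Multiplying \eqref{eq:tiers} by the coefficients $p_j$ of Lemma~\ref{lem:stein} and summing over $j$ proves \eqref{eq:poisson}.

For a real load $x\ge0$, let $x'=[\lceil x\rceil-1]_+$, so that $x'\le x\le x'+1$. For $j\ge1$, we have $x'\ge j$ exactly when $x>j$, and $x>j-1$ implies $x'\ge j-1$. Therefore $g_{r,j}(x')\le g_{r,j+1}(x)$. Lemma~\ref{lem:stein}, applied to $f(\cdot+1)\in\F$, gives
\[
f(x)\le f(x'+1)\le\Ex f(Z_{L_r}+1)+\sum_{j\ge1}p_jg_{r,j+1}(x).
\]
Summing over $I$ and using \eqref{eq:tiers} completes the proof.
\end{proof}

\subsection{Proofs of the Further Guarantees}
\begin{proof}[Proof of Corollary~\ref{cor:tails}]
For (a), take $f(x)=[x-t]_+$. On the integers $f(x)\ge\ind{x>t}$, and
\[
\Ex f(Z_L)\le\Ex[Z_L\ind{Z_L\ge t+1}]=L\,\Prob(Z_L\ge t).
\]
For (b), apply Theorem~\ref{thm:main} to the rescaled game, whose parameters are $nL_r$, $nM_r$ and $nW$. Take $f(x)=[x-nL_r]_+$, use
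\[
\Ex[Z_L+1-L]_+\le1+\tfrac12\Ex|Z_L-L|\le1+\tfrac12\sqrt L
\]
with $L=nL_r$, and divide by $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
With $x=\phi_q(k)$, the hypothesis on $\mu_*$ gives
\[
\sum_iu_{iq}(k)\ge\zeta x\pi_q^k(x)+(1-\zeta)\big(x\pi_q^k(x)-L_q\pi_q^k(x+1)\big).
\]
By \eqref{eq:E3} and $E_q(1)\le8M_q$, the last term sums over $k$ to at least $\frac12E_q(n+1)-9M_q$. Now sum Lemma~\ref{lem:agent} with $K=n$ over all agents. By \eqref{eq:E1}, the right side is at most $\rho_0\sum_im_i+\frac14\sum_qE_q(n+1)$. Combine the two bounds and discard $\frac14\sum_qE_q(n+1)\ge0$.
\end{proof}

\subsection{Proof of the Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) Take $R$ resources and $N=\lfloor RL\rfloor$ agents, each of whom may choose any single resource. The uniform allocation is feasible. For any posted tariffs the game of the round is symmetric, so it has a symmetric mixed equilibrium $(p_q)_q$ \cite{Nash}. Let the agents play it independently.

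Given the past, the load of $q$ is $\mathrm{Bin}(N,p_q)$. The map $p\mapsto\Ex f(\mathrm{Bin}(N,p))$ is convex, because its second derivative is a nonnegative combination of second differences of $f$. Hence the average of $\Ex f(\phi_q(k))$ over $q$ is at least $\Ex f(\mathrm{Bin}(N,1/R))$. By the Poisson limit theorem and Fatou's lemma, this is at least $\Ex f(Z_L)-\kappa$ for large $R$.

(b) Take a finite $3$-regular graph of girth greater than $2D+1$ \cite{ES}. Its vertices are resources with $L_q=1$ and $M_q=3$. Each edge is an agent who chooses one endpoint. Run the rule on this auxiliary game, and let the agents play a pure Nash equilibrium in every round, which exists by \cite{Ros}. The average load is $3/2$. So some vertex $r$ has cumulative violation at least $D\lfloor\rho\rfloor/2$ in the first $D\lfloor\rho\rfloor$ rounds.

The required game is the ball of radius $D$ around $r$, with the same labels and parameters. It is a tree with $3\cdot2^D-2$ vertices. It is feasible, since each agent can choose the endpoint farther from $r$.

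Put $t_z=(D-z+1)\lfloor\rho\rfloor$. An agent between depths $z-1$ and $z$ repeats its actions from the auxiliary run up to round $t_z$. In each round, the agents that have stopped repeating play a pure equilibrium among themselves, given the actions of the others.

A vertex at depth $z<D$ has the same loads in both runs up to round $t_{z+1}$, because its three agents are all still repeating. As the rule is resource-centric, it also posts the same tariffs. An agent between depths $z-1$ and $z$ therefore best responds up to round $t_{z+1}$; for $z=D$ this is vacuous. It also best responds after round $t_z$. This leaves $t_z-t_{z+1}=\lfloor\rho\rfloor$ exceptional rounds. Finally, $r$ has the same loads in both runs up to round $t_1=D\lfloor\rho\rfloor$.

(c) Let each agent be free to choose any single resource. In each round, all agents choose the same cheapest one.

(d) Take a tree whose root has $D$ children, and in which every child of a vertex with $x$ children has $x-1$ children. As in (b), the vertices are resources, the edges are agents, and the capacities are feasible. All degrees are at most $D$, and all resources post the same tariff.

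Let each agent choose its parent endpoint. The load of a vertex is then its number of children. An agent at load $x$ would meet the load $(x-1)+1=x$ after switching. So the profile is an equilibrium in every round, and the root has load $D$.
\end{proof}

\end{document}
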